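# Unbiased Estimation of the Gradient of the Log-Likelihood at Every Noise Level: The Optimal Variance for a Given Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasra, Law and Lu constructed an unbiased, finite variance estimator of the gradient of the log-likelihood in a discretized Bayesian inverse problem. Its expected cost is infinite. Later estimators have finite expected cost, but their guarantees still concern a fixed noise level. For smooth problems with finitely many unknowns, we determine up to constants the least worst-case variance of an unbiased estimator, jointly in the expected cost and the noise precision. In particular, the derivative with respect to the precision has an unbiased estimator whose variance and expected cost are both bounded over all noise levels. No mixing, convexity or identifiability condition is required. The cost of a given accuracy is that of one forward solve at this accuracy, up to a logarithmic factor which we prove to be necessary. On general state spaces, given posterior samplers, we find the exact threshold for such uniformity in the noise.

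## 1 Introduction

In a Bayesian inverse problem, an unknown $u$ is observed through the solution of a differential equation, with noise of precision $\lambda$. The precision and other model parameters are often fitted by maximizing the marginal likelihood with a stochastic gradient method. The gradient is a posterior expectation, and only discretized posteriors are available. We suppose that a solve at level $l$ has squared error $\mathcal O(2^{-\beta l})$ and cost $2^{\zeta l}$, with $\beta>\zeta>0$.

Jasra, Law and Lu [8, Theorem 4.1] proved that, for each fixed parameter, a doubly randomized sequential Monte Carlo estimator of the gradient is unbiased and of finite variance. Its expected cost is infinite. Their constants also involve the spread of the importance weights between levels, which in their example grows exponentially with $\lambda$. Since $\lambda$ is the parameter being fitted in that example, this dependence matters.

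We find the best possible dependence. Suppose that the problem depends smoothly on $u\in[-1,1]^K$, as in the example of [8]. Among unbiased estimators of the $\lambda$-derivative of the log-likelihood with expected cost at most $W$, the least worst-case standard deviation is of exact order

$$
\delta\left\{1+\frac{\log(e+\lambda)}{(1+\lambda\delta)^{1-\zeta/\beta}}\right\},\qquad \delta=W^{-\beta/(2\zeta)}. \tag{1}
$$

Here $\delta$ is the accuracy of a single solve of cost $W$. The upper bound counts arithmetic as well as solves. The result has the following consequences and extensions.

1. Variance and expected cost can both be bounded uniformly over $\lambda\in(0,\infty)$, even for multimodal or degenerate posteriors.
2. One set of solves gives an unbiased estimate of the whole derivative, as a function of $\lambda$, with optimal error in the supremum norm.
3. For the other components of the gradient, divided by $\lambda$, the logarithm in (1) is replaced by $\lambda$. Uniformity in the noise is therefore impossible for them.
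4. Without smoothness or finite dimension, but given posterior samplers, uniformity holds exactly when a growth exponent of the free energy is at most $1-\zeta/\beta$.

The closest work after [8] is that of Heng, Jasra, Law and Tarakanov [6]. They use coupled Markov chains to obtain finite variance and finite expected cost, and hence variance $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$. They treat a fixed target, under ergodicity and coupling assumptions. The ratio estimator of [9] has the same complexity, with unbiased numerator and denominator. Chada, Jasra, Maama and Tempone [1] estimate the maximizer of the likelihood without bias, and conjecture finite variance at infinite expected cost.

Deterministic multilevel quadrature can beat the Monte Carlo rate [2], so a fast rate at *fixed* $\lambda$ is to be expected. Our contribution is the sharp joint dependence on $\lambda$ and $W$. The noise-robust methods of [12] rely on a Laplace approximation and do not remove discretization bias. The dependence of log-partition estimation on temperature is studied in [7], with exact evaluations and without requiring unbiasedness.

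We use four existing ideas: randomized truncation [10, 11], multilevel interpolation [13], the symmetrization behind infinite swapping [4], and the one-dimensional step of the Yomdin–Gromov lemma (see [14]). The result (1) is a complexity statement. The constants in its upper bound depend on $K$ and may be very large, and we report no numerical experiments.

Section 2 sets out the problem and Section 3 defines the estimators. Section 4 contains the main results, with technical lemmas deferred to Appendix A.

## 2 Problem Setting

### 2.1 Generic Problem

Let $\mu$ be a prior probability on $(\mathsf X,\mathcal X)$. For bounded measurable $F$ and $\lambda>0$, write

$$
\eta^F_\lambda(du)=\frac{e^{-\lambda F(u)}\mu(du)}{\mu(e^{-\lambda F})}.
$$

The parameter is $\theta=(\lambda,\vartheta)$, and the marginal likelihood is proportional to $Z_\theta=\lambda^{M/2}\mu(e^{-\lambda\Phi_\vartheta})$. Fix $\vartheta$. Let $\varphi_1=\Phi=\Phi_\vartheta$, and let $\varphi_2$ be the derivative of $\Phi_\vartheta$ in one coordinate of $\vartheta$. When differentiation under the integral is valid,

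$$
\partial_\lambda\log Z_\theta=\frac M{2\lambda}-T_1(\lambda),\qquad
\partial_\vartheta\log Z_\theta=-\lambda T_2(\lambda),\qquad
T_i(\lambda):=\eta_\lambda^\Phi(\varphi_i).
$$

It therefore suffices to estimate $T_1$ and $T_2$. We use no relation between $\varphi_1$ and $\varphi_2$, so $T_2$ may also be another posterior expectation.

An *instance* is a sequence $(\varphi_1^l,\varphi_2^l)_{l\ge0}$ converging uniformly to $(\varphi_1,\varphi_2)$. We put $\Phi^l=\varphi_1^l$, $\eta^l_\lambda=\eta_\lambda^{\Phi^l}$, $\varphi_i^{-1}=0$, and $\delta_l=2^{-\beta l/2}$ for real $l$. Define the free energy by

$$
\Lambda(\lambda)=-\log\mu\big(e^{-\lambda(\Phi-m)}\big)\ge0,\qquad m=\inf\Phi .
$$

Evaluating $(\varphi^l_1,\varphi_2^l)$ at one point costs $2^{\zeta l}$. Real arithmetic operations, comparisons, $\exp$, $\log$ and uniform random variables each have unit cost.

### 2.2 Example of Problem

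The example of [8] has $\mathsf X=[-1,1]^K$ with uniform prior, and the forward problem

$$
-\nabla\cdot(\hat u\nabla p)=f\ \text{ in }D,\qquad p=0\ \text{ on }\partial D,\qquad
\hat u=\bar u+\sum_{j=1}^Ku_j\sigma_jv_j .
$$

Here $D$ is bounded and convex, $f\in L^2(D)$, the functions $\bar u,v_j$ are bounded, and $\hat u\ge u_*>0$ on $D\times\mathsf X$. With $g_j\in H^{-1}(D)$, set

$$
\mathcal G(u)=(g_1(p),\dots,g_M(p)),\qquad \Phi(u)=\tfrac12\|\mathcal G(u)-y\|^2 .
$$

Galerkin approximation in a space $V_l\subset H_0^1(D)$ gives $\mathcal G^l$ and $\Phi^l$. The only parameter is $\lambda$, so we take $\varphi_2^l=0$. The experiments of [8] use $D=[0,1]$, piecewise linear elements and observations at mesh nodes, so that $\zeta=1$.

## 3 Methodology for Unbiased Estimation

### 3.1 High Level Approach

We randomly truncate a series $\sum_{k\ge n}\Xi^k$ whose expectation is $T_i(\lambda)$, as in [10, 11]. Two levels are important. The starting level $n$ is fixed by the budget. The second is the point at which discretization error ceases to dominate $1/\lambda$:

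$$
k_*=\max\{n,(2/\beta)\log_2\lambda\},\qquad\text{so that}\quad\delta_{k_*}=\delta_n\wedge\lambda^{-1}.
$$

We concentrate the expected work near both. With $\nu=\frac12\min\{\zeta,\beta-\zeta\}$, put

$$
q_k=2^{-\zeta(k-n)}\max\big\{2^{-\nu(k-n)},\,2^{-\nu|k-k_*|}\big\},\qquad k\ge n. \tag{2}
$$

Since $\nu<\zeta$, this sequence decreases from $q_n=1$ to zero.

### 3.2 Details of the Approach

For $n\le k<k_*$, consecutive posteriors can be almost mutually singular. We give two constructions of $\Xi^k$ that remain accurate in this range.

#### 3.2.1 Smooth Problems

Let $\mathsf X=[-1,1]^K$. Fix an integer $s>K\beta/(2\zeta)$ and a number $\rho\in(\beta/(2s),\zeta/K)$. Let $I_j$ be piecewise tensor-product interpolation, of degree $s-1$ in each variable, on the $2^{jK}$ congruent dyadic subcubes. The same reference nodes are used in each subcube.

> **Algorithm 1: the approximation $A_i^k(\lambda)$.**
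>
> 1. For $j=1,2$, form $F_j^k=\sum_{l=0}^kI_{\lceil\rho(k-l)\rceil}(\varphi_j^l-\varphi_j^{l-1})$.
> 2. Put $\lambda_k=\lambda\wedge\delta_k^{-2}$. Return a number $A_i^k(\lambda)$ within $\delta_k$ of $\eta_{\lambda_k}^{F_1^k}(F_i^k)$, computed as in Lemma A.3.

The increments are

$$
\Xi^n=A_i^n(\lambda),\qquad \Xi^k=A_i^k(\lambda)-A_i^{k-1}(\lambda)\quad(k>n). \tag{3}
$$

#### 3.2.2 General State Spaces

If the discretized posteriors can be sampled, take $n=0$ and $\Xi^0=\varphi_i^0(U)$ with $U\sim\eta_\lambda^0$. For $k\ge1$, draw independent $U\sim\eta^k_\lambda$ and $V\sim\eta_\lambda^{k-1}$. With $G=\exp\{-\lambda(\Phi^k-\Phi^{k-1})\}$, set

$$
\Xi^k=(\varphi_i^k-\varphi_i^{k-1})(U)+\big\{\varphi_i^{k-1}(U)-\varphi_i^{k-1}(V)\big\}\frac{G(U)-G(V)}{G(U)+G(V)}. \tag{4}
$$

The last factor lies in $[-1,1]$ for every $\lambda$ and needs no normalizing constant.

### 3.3 Method

> **Algorithm 2: the unbiased estimator.**
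>
> 1. Draw $L\ge n$ with $\mathbb P(L\ge k)=q_k$.
> 2. Compute $\Xi^n,\dots,\Xi^L$ from (3) or (4), using randomness independent of $L$.
> 3. Return $\widehat T_i(\lambda)=\sum_{k=n}^L\Xi^k/q_k$.

## 4 Theoretical Results

We first bound the increments, then the randomized sum, and finally show that the bounds cannot be improved. Fix $B>0$. Each result specifies which of the following assumptions it uses.

**(A1)** $\|\varphi_i^l-\varphi_i^{l-1}\|_\infty\le B\delta_l$ for $i=1,2$ and $l\ge0$.

**(A2)** $\mathsf X=[-1,1]^K$, $\mu$ is uniform, and (A1) holds with the $C^s(\mathsf X)$ norm in place of the supremum norm, for an integer $s>K\beta/(2\zeta)$.

**(A3)** A draw from $\eta_\lambda^l$ can be made at expected cost at most $\kappa2^{\zeta l}$, where $\kappa\ge1$.

Unless stated otherwise, positive constants $c,C$ depend only on $B,\beta,\zeta$ and, under (A2), on $K,s$. They never depend on $\lambda$, the budget or the level. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $H\ge0$, define

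$$
e_k(H)=\delta_k+(\delta_k\wedge\lambda^{-1})H,\qquad
R(\delta,H)=\delta\left\{1+\frac{H}{(1+\lambda\delta)^{1-\zeta/\beta}}\right\},
$$

and put $H_1=\log(e+\lambda)$ and $H_2=\lambda$.

**Proposition 4.1.**

*(a) Assume (A2). Then $|A_i^k(\lambda)-T_i(\lambda)|\le Ce_k(H_i)$. Step 1 of Algorithm 1 does not involve $\lambda$ and costs at most $C2^{\zeta k}$. Step 2 uses no solves and costs at most $C2^{\zeta'k}$, for a fixed $\zeta'<\zeta$.*

*(b) Assume (A1). The increments of Section 3.2.2 satisfy $\sum_k\mathbb E\Xi^k=T_i(\lambda)$ and $\|\Xi^k\|_2\le Ce_k(H)$. Here $H=1+\Lambda(\lambda)$ if $i=1$, and $H=\lambda$ if $i=2$.*

*Proof.* Part (a) is Lemma A.3. For (b), the bound on $\Xi^0$ is immediate. Let $k\ge1$, $\eta=\eta_\lambda^{k-1}$ and $\psi=\varphi_i^{k-1}$.

The pair $(U,V)$ has density $G(u)/\eta(G)$ with respect to $\eta\otimes\eta$. The second term of (4) is symmetric in $(U,V)$, so in its expectation we may replace this density by $\{G(u)+G(v)\}/\{2\eta(G)\}$. That expectation is therefore

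$$
\frac1{2\eta(G)}\iint\{\psi(u)-\psi(v)\}\{G(u)-G(v)\}\,\eta(du)\eta(dv)=\eta_\lambda^k(\psi)-\eta_\lambda^{k-1}(\psi).
$$

Hence $\sum_{j\le k}\mathbb E\Xi^j=\eta_\lambda^k(\varphi_i^k)$, which tends to $T_i(\lambda)$ by Lemma A.1(b).

The ratio in (4) is $\tanh(\frac12\log\{G(U)/G(V)\})$, so its modulus is at most $1\wedge B\lambda\delta_k$. This proves the bound for $i=2$, because $\psi$ is bounded. For $i=1$, Lemma A.1(a) gives

$$
\|\psi(U)-\psi(V)\|_2\le C\delta_k+\|\Phi(U)-m\|_2+\|\Phi(V)-m\|_2\le C(\delta_k+H/\lambda).
$$

Multiplying by $1\wedge B\lambda\delta_k$ completes the proof. ∎

**Proposition 4.2.** *Suppose that $\sum_{k\ge n}\mathbb E\Xi^k=T$, that $\|\Xi^n-T\|_2\le Ce_n(H)$, and that $\|\Xi^k\|_2\le Ce_k(H)$ for $k>n$. Then the output $\widehat T$ of Algorithm 2 satisfies*

$$
\mathbb E\widehat T=T,\qquad\|\widehat T-T\|_2\le CR(\delta_n,H),\qquad
\mathbb E\sum_{k=n}^L2^{\zeta k}\le C2^{\zeta n}.
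$$

*Proof.* Since $\sum_ke_k(H)<\infty$, Fubini's theorem gives unbiasedness. The last expectation equals $\sum_kq_k2^{\zeta k}$, which is at most $C2^{\zeta n}$ by (2).

For $k\ge n$ we have $\delta_k\wedge\lambda^{-1}=\delta_{k\vee k_*}$. Minkowski's inequality gives

$$
\|\widehat T-T\|_2\le C\sum_{k\ge n}\delta_kq_k^{-1/2}+CH\sum_{k\ge n}\delta_{k\vee k_*}q_k^{-1/2}.
$$

Using the first entry of the maximum in (2), the first sum is at most

$$
\delta_n\sum_{j\ge0}2^{-(\beta-\zeta-\nu)j/2}\le C\delta_n .
$$

Using the second entry, the second sum is at most

$$
\delta_{k_*}2^{\zeta(k_*-n)/2}\Big\{\sum_{k\le k_*}2^{-(\zeta-\nu)(k_*-k)/2}+\sum_{k>k_*}2^{-(\beta-\zeta-\nu)(k-k_*)/2}\Big\}
\le C\delta_n\Big(\frac{\delta_{k_*}}{\delta_n}\Big)^{1-\zeta/\beta}.
$$

Finally, $\delta_{k_*}/\delta_n\le2/(1+\lambda\delta_n)$. ∎

We next verify (A2) for the example. In this proposition, constants may depend on the differential equation and the data.

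**Proposition 4.3.** *Consider the problem of Section 2.2.*

*(a) If $\sup_{\mathsf X}\|\mathcal G^l-\mathcal G\|^2\le C2^{-\beta_0l}$, then for every $s$ and every $\beta<\beta_0$, the $C^s$ bounds in (A2) hold for some $B$.*

*(b) Suppose that $\bar u,v_j$ are Lipschitz, $g_j\in L^2(D)$, and $\inf_{w\in V_l}\|v-w\|_{H^1}\le C2^{-l}\|v\|_{H^2}$ on $H^2\cap H_0^1$. Then these bounds hold for every $s$ with $\beta=4$. The same is true in one dimension for piecewise linear elements and point observations at common mesh nodes.*

*Proof.* On a fixed complex neighbourhood $\mathsf O$ of $\mathsf X$, we have $\operatorname{Re}\hat u\ge u_*/2$. By the Lax–Milgram lemma, the exact and Galerkin solutions $p,p^l$ are holomorphic on $\mathsf O$ and uniformly bounded in $H_0^1$. Thus $\Phi$ and $\Phi^l=\frac12\sum_j(\mathcal G_j^l-y_j)^2$ are holomorphic and uniformly bounded there. Cauchy's estimates bound every $C^r(\mathsf X)$ norm uniformly in $l$. Part (a) follows from the interpolation inequality

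$$
\|F\|_{C^s}\le C\|F\|_\infty^{1-s/r}\|F\|_{C^r}^{s/r},
$$

applied to $F=\Phi^l-\Phi$ with $r$ large.

For (b), note that $-\Delta p=(f+\nabla\hat u\cdot\nabla p)/\hat u$. On a bounded convex domain, the inverse Dirichlet Laplacian is bounded from $L^2$ to $H^2$ [5, Chapter 3]. Hence $p$ is bounded in $H^2$, uniformly on $\mathsf O$. So is the solution $z_j$ with right side $g_j$. Galerkin orthogonality and Céa's lemma give

$$
|g_j(p-p^l)|\le C\|p-p^l\|_{H^1}\inf_{w\in V_l}\|z_j-w\|_{H^1}\le C2^{-2l}\quad\text{on }\mathsf O,
$$

with $V_l$ complexified. For a nodal observation in one dimension, $\hat uz_j'$ is constant on each side of the node. Thus $z_j$ is uniformly bounded in $H^2$ on each side, and the same estimate holds. Cauchy's estimates now give (b). ∎

Let $\sigma_i(\lambda,W)$ be the infimum of the worst-case standard deviation over the class of instances satisfying (A2). The infimum is over randomized adaptive algorithms that, on every instance in the class, are unbiased for $T_i(\lambda)$ and have expected cost at most $W$. Algorithms know $\lambda$ and the class, and learn about the instance through evaluations.

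**Theorem 4.1.** *Assume (A2). There is a constant $W_0\ge1$ such that the following hold for all $W\ge W_0$, with $\delta=W^{-\beta/(2\zeta)}$.*

*(a) For every $\lambda>0$ and $i=1,2$,*

$$
cR(\delta,H_i)\le\sigma_i(\lambda,W)\le CR(\delta,H_i).
$$

*The upper bound is attained by Algorithm 2 with increments (3).*

*(b) If $k_*$ is replaced by $n$ in (2), one run of expected cost at most $W$ defines $\widehat T_1(\lambda)$ for all $\lambda>0$. This function is unbiased at every $\lambda$, and*

$$
\mathbb E\Big[\sup_{\lambda>0}|\widehat T_1(\lambda)-T_1(\lambda)|^2\Big]\le C\delta^2\log^2(e+\delta^{-1}).
$$

*Each evaluation takes $\mathcal O(W^{\zeta'/\zeta})$ expected operations and no further solves. The order of the error bound is optimal among unbiased estimators.*

*Proof.* *Upper bound.* Since $e_{k-1}(H)\le2^{\beta/2}e_k(H)$, Proposition 4.1(a) shows that (3) satisfies the hypotheses of Proposition 4.2. The expected cost is at most $W_02^{\zeta n}$ for a constant $W_0$. Choose the largest $n$ for which this is at most $W$. Then $\delta_n$ and $\delta$ differ by a bounded factor, and so do $R(\delta_n,H_i)$ and $R(\delta,H_i)$.

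*Lower bound.* Suppose that two instances agree below level $k$, that their targets differ by $\Delta$, and that $2^{\zeta k}\ge2W$. The probability of a query at level $k$ or above is at most $W2^{-\zeta k}$. By Lemma A.4, the worst-case standard deviation $\sigma$ satisfies

$$
\sigma\ge\frac\Delta4\Big(\frac{2^{\zeta k}}W\Big)^{1/2}=\frac\Delta4\Big(\frac\delta{\delta_k}\Big)^{\zeta/\beta}. \tag{5}
$$

Now let $n$ be the least integer with $2^{\zeta n}\ge2W$. Then $n\ge1$ and $c\delta\le\delta_n\le\delta$. Start from an instance that is constant in both $u$ and $l$, and add $B\delta_n$ to $\varphi_i^l$ for $l\ge n$. Then (5) gives $\sigma\ge c\delta$. This proves the claim for $\lambda<\lambda_0$, where $\lambda_0$ is the constant of Lemma A.5.

For $\lambda\ge\lambda_0$, let $k\ge n$ be the least integer with $\lambda\delta_k\le1$. Then $\delta_k\ge c\delta/(1+\lambda\delta)$. Lemma A.5 supplies two instances with $\Delta\ge c\delta_kH_i$, so

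$$
\sigma\ge c\,\delta H_i(\delta_k/\delta)^{1-\zeta/\beta}\ge\frac{c\,\delta H_i}{(1+\lambda\delta)^{1-\zeta/\beta}}.
$$

Together with $\sigma\ge c\delta$, this proves (a).

*Part (b).* Here $q_k=2^{-(\zeta+\nu)(k-n)}$, and $n$ is chosen as in the upper bound. Neither $L$ nor the functions $F_1^k$ depend on $\lambda$. Unbiasedness and the cost bounds follow as before.

Since $\log(e+x)/x$ is decreasing, $\sup_\lambda e_k(H_1)\le C(k+1)\delta_k$. Minkowski's inequality gives

$$
\Big\|\sup_\lambda|\widehat T_1-T_1|\Big\|_2\le C\sum_{k\ge n}(k+1)\delta_kq_k^{-1/2}\le C(n+1)\delta_n .
$$

Optimality follows from (a) at $\lambda=1/\delta$. ∎

**Remark 4.1 (Smoothness).** Suppose that the $C^s$ bounds hold merely for an integer $s>K/2$. Apply the upper bound with $\zeta$ replaced by a number between $\max\{\zeta,K\beta/(2s)\}$ and $\beta$. The variance and expected cost for $T_1$ remain bounded over all $\lambda$.

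For $s<K/2$ this is impossible. Take a smooth bump $w\ge0$ supported in $(-1,1)^K$, with maximum one. Divide $\mathsf X$ into $h^{-K}$ cubes of side $2h$ with centres $x_j$. For a small fixed $a>0$, compare $\Phi^l\equiv0$ with $\Phi^l(u)=-ah^sw((u-x_j)/h)$, for all $l$.

On the first instance, the interior of some cube is queried with probability at most $Wh^K$. The difference of targets does not depend on $j$, and tends to $ah^s$ as $\lambda\to\infty$ by Lemma A.1. Lemma A.4 gives

$$
\liminf_{\lambda\to\infty}\sigma\ge cW^{-1/2}h^{s-K/2}
$$

for arbitrarily small $h$, and the right side is unbounded.

With posterior samplers, smoothness can be dropped. In the lower bound below, an algorithm may also obtain an exact draw from $\eta_\lambda^l$ for the price of one level $l$ evaluation.

**Theorem 4.2.**

*(a) Assume (A1) and (A3). Algorithm 2 with increments (4) is unbiased and has expected cost at most $C\kappa$. Moreover,*

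$$
\|\widehat T_1-T_1\|_2\le C\Big\{1+\frac{\Lambda(\lambda)}{(1+\lambda)^{1-\zeta/\beta}}\Big\},\qquad
\|\widehat T_2-T_2\|_2\le C(1+\lambda)^{\zeta/\beta}.
$$

*(b) Fix $b\in(0,1]$. Consider all problems satisfying (A1), (A3) with a fixed $\kappa$, and $\Lambda(\lambda)\le B\lambda^b$ for every $\lambda>0$. Unbiased estimators of $T_1$ with variance and expected cost bounded over this class and over $\lambda$ exist if and only if*

$$
b\le1-\zeta/\beta .
$$

*Proof.* Part (a) follows from Propositions 4.1(b) and 4.2 with $n=0$. It implies sufficiency in (b).

For necessity, fix a budget $W\ge1$, and let $k$ be the least integer with $\lambda\delta_k\le1$. Take $\lambda\ge1$ large enough that $2^{\zeta k}\ge2W$. Let $\mu$ be uniform on $[0,1]$. Put $a=B/2$ and $h=a\lambda^b$, and define

$$
\Phi_t(u)=t\,\mathbf 1\{u>e^{-h}\},\qquad t_0:=h/\lambda\le t\le t_1:=t_0+a\delta_k .
$$

Then $t\le2h/\lambda\le B$. For every $x>0$, the free energy of $\Phi_t$ satisfies

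$$
\Lambda(x)\le\min\{h,xt\}\le h^{1-b}(xt)^b\le Bx^b .
$$

Let the first instance equal $\Phi_{t_0}$ at every level. Let the second change to $\Phi_{t_1}$ from level $k$ onward. Both belong to the class.

Write $\pi_t=\eta_\lambda^{\Phi_t}(u>e^{-h})$. Its odds are $(1-e^{-h})e^{h-\lambda t}$, which lie in $[(1-e^{-a})e^{-a},1]$. The target is $t\pi_t$, and

$$
\frac{d}{dt}(t\pi_t)=\pi_t-\lambda t\,\pi_t(1-\pi_t)\le1-c\lambda^b .
$$

For large $\lambda$, the targets therefore differ by at least $c\delta_k\lambda^b$. Since $\delta_k\ge c/\lambda$, inequality (5) gives

$$
\sigma\ge cW^{-1/2}\lambda^{b-1+\zeta/\beta}.
$$

This is unbounded when $b>1-\zeta/\beta$. ∎

To interpret $b$, take a uniform prior on $[-1,1]^{\mathbb N}$. If $\Phi$ is Lipschitz for the distance $\sum_jj^{-\alpha}|u_j-u_j'|$, where $\alpha>1$, then Lemma A.1(c) gives $\Lambda(\lambda)=\mathcal O(\lambda^{1/\alpha})$.

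**Remark 4.2 (The setting of [8]).** Theorem 4.2(a) covers the generic problem of [8] at a fixed $\theta$. In their notation, take $\mu=\eta_\theta^0$ and $\lambda=1$, and let $\varphi_2^l$ be a component of $\varphi_\theta^l$. For a fixed point $u_0$, put

$$
\Phi^l(u)=\log\frac{\gamma_\theta^l(u_0)}{\gamma_\theta^0(u_0)}-\log\frac{\gamma_\theta^l(u)}{\gamma_\theta^0(u)} .
$$

Their boundedness and decay hypotheses imply (A1). Given the bound $B$, rejection sampling from $\eta_\theta^0$, which their algorithm also samples, gives (A3). We obtain unbiasedness, finite variance and finite expected cost without their mixing assumption. If $\beta\le\zeta$, replacing $\zeta$ by $\beta/2$ in Section 3.1 retains the first two properties.

The same approximations give an unbiased estimator of the maximizer, the quantity studied under different assumptions in [1]. Both its variance and its expected cost are finite.

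**Corollary 4.1.** *Assume (A2). Suppose that $S(\lambda)=M/(2\lambda)-T_1(\lambda)$ has exactly one zero $\lambda^*$ in a known compact interval $J\subset(0,\infty)$, and that $S'(\lambda^*)<0$. For every $\epsilon\in(0,1)$, there is an unbiased estimator of $\lambda^*$ with variance $\mathcal O(\epsilon^2)$ and expected cost $\mathcal O(\epsilon^{-2\zeta/\beta})$. The constants may depend on $J$ and $S$.*

*Proof.* The function $S(\lambda)/(\lambda^*-\lambda)$ extends to a positive continuous function on $J$, and so is bounded below by a positive constant. The approximation $S_k=M/(2\lambda)-A_1^k$ is within $C\delta_k$ of $S$ on $J$. Thus $S_k(x)>0$ implies $x\le\lambda^*+C\delta_k$, and $S_k(x)\le0$ implies $x\ge\lambda^*-C\delta_k$.

Bisect $J$ until its length is at most $\delta_k$, keeping the right half when $S_k$ is positive at the midpoint and the left half otherwise. The final left endpoint $x_k$ is within $C\delta_k$ of $\lambda^*$. Its cost is at most $C2^{\zeta k}+C(k+1)2^{\zeta'k}\le C2^{\zeta k}$.

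Apply Proposition 4.2 to $\Xi^n=x_n$ and $\Xi^k=x_k-x_{k-1}$, with $H=0$, $\lambda=1$, and $\delta_n$ of order $\epsilon$. ∎

We finish by comparing costs for the one-dimensional example of [8], where $\beta=4$ and $\zeta=1$. The target variance is $\mathcal O(\epsilon^2)$.

| Method | Cost | Range of $\lambda$ |
|---|---|---|
| [8] | $\epsilon^{-2}\log^{2+\omega}(1/\epsilon)$ with high probability, any $\omega>0$; infinite in expectation | fixed |
| [6] | $\epsilon^{-2}$ in expectation, under its assumptions | fixed |
| Theorem 4.1(a) | $\epsilon^{-1/2}$ in expectation | fixed |
| Theorem 4.1(b) | $\epsilon^{-1/2}\log^{1/2}(1/\epsilon)$ in expectation | all $\lambda>0$ at once |

Theorem 4.1 also shows that unbiasedness can have a price. At $\lambda=\delta^{-1}\log(1/\delta)$, the biased approximation of Algorithm 1 has error $\mathcal O(\delta)$ at cost $W$. Every unbiased estimator with that expected cost has worst-case standard deviation at least $c\delta\log^{\zeta/\beta}(1/\delta)$.

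## A Proofs

**Lemma A.1.** *Assume (A1). Let $F,Q$ be measurable, with $\|F-\Phi\|_\infty\le\delta$ and $\|Q-\varphi_i\|_\infty\le\delta$.*

*(a) We have $\{\eta_\lambda^F((\Phi-m)^2)\}^{1/2}\le2\delta+2(1+\Lambda(\lambda))/\lambda$.*

*(b) We have $|\eta_\lambda^F(Q)-T_i(\lambda)|\le C\{\delta+(\delta\wedge\lambda^{-1})H\}$, where $H=1+\Lambda(\lambda)$ for $i=1$ and $H=\lambda$ for $i=2$.*

*(c) Suppose that $\mu$ is uniform on a finite or countable product of copies of $[-1,1]$, and that $|\Phi(u)-\Phi(u')|\le\sum_jc_j|u_j-u_j'|$ with $\sum_jc_j<\infty$. Then $\Lambda(\lambda)\le\sum_j\log(1+2\lambda c_j)$. In particular, $1+\Lambda(\lambda)\le CH_1$ under (A2).*

A bound similar to (c) appears in [7].

*Proof.* The density of $\eta_\lambda^F$ with respect to $\mu$ is at most $\exp\{2\lambda\delta+\Lambda-\lambda(\Phi-m)\}$. Therefore

$$
\eta_\lambda^F\big(\lambda(\Phi-m)>2\lambda\delta+\Lambda+x\big)\le e^{-x},\qquad x\ge0.
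$$

Since $\Phi-m\ge0$, this proves (a).

For (b), replacing $Q$ by $\varphi_i$ changes the expression by at most $\delta$. If $\lambda\delta\le1$, then

$$
\Big|\frac{d\eta_\lambda^F}{d\eta_\lambda^\Phi}-1\Big|\le e^{2\lambda\delta}-1\le7\lambda\delta .
$$

For $i=1$, integrate this against $\Phi-m$, whose $\eta_\lambda^\Phi$-mean is at most $2H/\lambda$ by (a). For $i=2$, integrate it against the bounded function $|\varphi_2|$.

If $\lambda\delta>1$, both means of $\Phi-m$ lie in $[0,2\delta+2H/\lambda]$, which settles $i=1$. For $i=2$, use the bound $2\|\varphi_2\|_\infty$.

For (c), let $u^*$ minimize $\Phi$. Then $\Phi(u)-m\le\sum_jc_j|u_j-u_j^*|$. Under $\mu$, the variables $|u_j-u_j^*|$ are independent, and each is stochastically smaller than a uniform variable on $[0,2]$. The claim follows from $(1-e^{-x})/x\ge1/(1+x)$. ∎

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use these standard facts; see [3].

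- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. For each $r$, a semialgebraic function on an interval is $C^r$ outside a finite set.
- If all fibres of a semialgebraic family are finite, their cardinalities are bounded.

**Lemma A.2.** *Let $f:\mathsf C\times[0,1]^K\to[0,1]^d$ be semialgebraic. Let $g\in C^\infty([0,1]^d)$ be computable in a bounded number of operations, and let $\omega>0$. Given $\xi\in\mathsf C$ and $\tau\in(0,1/2]$, the integral*

$$
\int_{[0,1]^K}g(f(\xi,x))\,dx
$$

*can be computed to within $\tau$ in at most $C\tau^{-\omega}$ operations. Here $C$ depends on $f,g,\omega$, but not on $\xi$ or $\tau$.*

*Proof.* It suffices to achieve error $C\tau$. We argue by induction on $K$, for all $f,g,\omega$ at once.

For $K=0$, each test $f_j(\xi)\le t$ is decided by the signs of a fixed finite list of polynomials in $(\xi,t)$. Bisection approximates $f(\xi)$ within $\tau$ using $\mathcal O(\log(1/\tau))$ tests, and $g$ is Lipschitz.

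For $K\ge1$, fix an integer $r>2/\omega$ and write $x=(x',t)$.

*Step 1: subdivision.* Call $t\in(0,1)$ regular for $(\xi,x')$ if, near $t$, every component of $f(\xi,x',\cdot)$ is $C^{r+1}$ and its derivatives of orders $1,\dots,r+1$ have constant signs. Zero counts as a sign.

The nonregular points form a semialgebraic family of finite sets. List them in order, padding the list with ones. This gives a fixed $N$ and semialgebraic functions

$$
0=t_0\le t_1\le\dots\le t_N=1
$$

of $(\xi,x')$ such that all these signs are constant on each $(t_{j-1},t_j)$. Define

$$
\tilde f_j(\xi,z,x')=\big(t_j-t_{j-1},\ f(\xi,x',t_{j-1}+(t_j-t_{j-1})z)\big),\qquad\tilde g(w,v)=wg(v).
$$

With $Y_j(z)=\tilde g(\tilde f_j(\xi,z,x'))$, we have

$$
\int_0^1g(f(\xi,x',t))\,dt=\sum_{j=1}^N\int_0^1Y_j(z)\,dz .
$$

*Step 2: derivative bounds.* Let $v(z)$ be a component of $\tilde f_j$, and put $d(z)=z\wedge(1-z)$. We claim that $|v^{(h)}(z)|\le C_hd(z)^{-h}$ for $0\le h\le r$. This is clear for $h=0$.

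For $h\ge1$, the derivative $v^{(h)}$ is monotone and of constant sign. On one of the two intervals of length $d(z)/2$ adjacent to $z$, its modulus is therefore at least $|v^{(h)}(z)|$. Integrating over that interval gives

$$
\tfrac12d(z)\,|v^{(h)}(z)|\le2C_{h-1}\{2/d(z)\}^{h-1},
$$

which proves the claim. By the chain rule, $|Y_j|\le C$ and $|Y_j^{(r)}(z)|\le Cd(z)^{-r}$, uniformly in $(\xi,x')$.

*Step 3: quadrature.* Let $J=\lceil\log_2(1/\tau)\rceil+1$. Discard the intervals of length $2^{-J}$ at both ends of $[0,1]$, at an error of at most $C\tau$. For $1\le h<J$, divide $[2^{-h-1},2^{-h}]$ and its reflection about $1/2$ into $\lceil\tau^{-1/r}\rceil$ equal pieces.

On each piece, integrate the interpolant at $r$ equally spaced nodes. Step 2 bounds the interpolation error by $C\tau$. We obtain a rule $(z_\ell,w_\ell)$, independent of $(\xi,x')$, with $\mathcal O(\tau^{-1/r}\log(1/\tau))$ nodes and $\sum_\ell|w_\ell|\le C$. The required integral is within $C\tau$ of

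$$
\sum_{j,\ell}w_\ell\int_{[0,1]^{K-1}}\tilde g(\tilde f_j(\xi,z_\ell,x'))\,dx' .
$$

By induction, with parameter $(\xi,z_\ell)$, each remaining integral can be computed within $\tau$ in $\mathcal O(\tau^{-\omega/2})$ operations. Since $1/r<\omega/2$, the total is $\mathcal O(\tau^{-\omega})$. ∎

**Lemma A.3.** *Under (A2), Algorithm 1 can be implemented with the error and cost stated in Proposition 4.1(a).*

*Proof.* *Interpolation.* The standard estimate $\|v-I_jv\|_\infty\le C2^{-js}\|v\|_{C^s}$ and the inequality $s\rho>\beta/2$ give

$$
\|F_i^k-\varphi_i\|_\infty\le C\sum_{l=0}^k\delta_l2^{-s\rho(k-l)}+C\delta_k\le C\delta_k . \tag{6}
$$

Since $K\rho<\zeta$, the solves cost at most

$$
C\sum_{l=0}^k2^{K\rho(k-l)}2^{\zeta l}\le C2^{\zeta k}.
$$

Each $F_i^k$ is a polynomial of fixed degree on each of $N=2^{K\lceil\rho k\rceil}$ cells. Finding all its coefficients costs $C(k+1)N\le C2^{\zeta k}$ operations.

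*Integration.* Map each cell to $[0,1]^K$. By (6), the resulting polynomials are bounded by a constant $C_1$. Their degrees are fixed, so their Lipschitz constants are also bounded.

The minimum of such a polynomial on the cube is a semialgebraic function of its coefficients. Let $m_k$ be the least of these minima for $F_1^k$. Bisection finds $\hat m\in[m_k-\delta_k^2,m_k]$ in $\mathcal O((k+1)N)$ operations.

On each cell put $P=\lambda_k(F_1^k-\hat m)\ge0$ and $Q=F_i^k$. Then

$$
\eta_{\lambda_k}^{F_1^k}(F_i^k)=\frac{N^{-1}\sum_{\rm cells}\int Qe^{-P}}{N^{-1}\sum_{\rm cells}\int e^{-P}} .
$$

On a cell attaining $m_k$, the polynomial $P$ has minimum at most one and Lipschitz constant at most $C\lambda_k$. The denominator is therefore at least $cN^{-1}(1+\lambda_k)^{-K}\ge c2^{-C_2k}$, for a constant $C_2$. To compute the ratio within $\delta_k$, it suffices to compute every integral within $\tau=c'\delta_k2^{-C_2k}$, for a small constant $c'$.

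Apply Lemma A.2 with the coefficients of $(P,Q)$ as parameter. Take

$$
f=\Big(\frac1{1+|P|},\ 0\vee\Big(\frac{Q+C_1}{2C_1}\wedge1\Big)\Big),
$$

and let $g(v,w)$ be $e^{1-1/v}$ or $C_1(2w-1)e^{1-1/v}$. Both choices extend smoothly by zero to $v=0$. The total cost is $CN\tau^{-\omega}$. For any fixed $\zeta'\in(K\rho,\zeta)$, this is at most $C2^{\zeta'k}$ when $\omega$ is small enough.

*Error.* If $\lambda\le\delta_k^{-2}$, the claim follows from (6) and Lemma A.1(b),(c).

Suppose that $\lambda>\delta_k^{-2}$. For $i=2$, the error is bounded by a constant and $e_k(H_2)\ge1$. For $i=1$, the previous case gives

$$
|A_1^k(\lambda)-T_1(\lambda_k)|\le C\{\delta_k+\delta_k^2\log(e+\delta_k^{-2})\}\le C\delta_k .
$$

By Lemma A.1(a),(c), every $x\ge\delta_k^{-2}$ satisfies

$$
0\le T_1(x)-m\le C\log(e+x)/x\le C\delta_k .
$$

Hence $|T_1(\lambda_k)-T_1(\lambda)|\le C\delta_k$. ∎

**Lemma A.4.** *Suppose that two instances give the same answers, or the same laws of answers, to all queries outside a set $\mathcal Q$. Let their targets differ by $\Delta$. Suppose that an algorithm stops almost surely and is unbiased with variance at most $\sigma^2$ on both. If it queries $\mathcal Q$ with probability at most $\pi\in(0,1/2]$ on the first instance, then $\sigma\ge\Delta/(4\sqrt\pi)$.*

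*Proof.* Couple the two runs so that they coincide until the first query in $\mathcal Q$. Let $E$ be the common event that such a query occurs. The outputs $\widehat T,\widehat T'$ agree outside $E$, so

$$
(T-T')\{1-\mathbb P(E)\}=\mathbb E[(\widehat T-T)\mathbf 1_E]-\mathbb E[(\widehat T'-T')\mathbf 1_E].
$$

The Cauchy–Schwarz inequality gives $\Delta/2\le2\sigma\sqrt\pi$. ∎

The last lemma is the source of the logarithm in (1). It uses a narrow well and a higher, broad plateau that carry comparable posterior mass.

**Lemma A.5.** *There is a constant $\lambda_0$ with the following property. If $i\in\{1,2\}$, $\lambda\ge\lambda_0$, $k\ge1$ and $\lambda\delta_k\le1$, then there are two instances satisfying (A2) that agree below level $k$ and whose values of $T_i(\lambda)$ differ by at least $c\delta_kH_i$.*

*Proof.* All functions depend only on $x=u_1$. Let $a\in(0,1]$ be a sufficiently small constant.

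For $i=2$, take $\varphi_2^l=ax$ in both instances. Let $\Phi^l\equiv2a$ in the first, and add $a\delta_kx$ for $l\ge k$ in the second. The mean of $x$ under the density proportional to $e^{-tx}$ has derivative $-\operatorname{Var}_t(x)\le-c$ for $t\in[0,1]$. Taking $t=a\lambda\delta_k$ proves the claim.

For $i=1$, fix smooth functions $V,\chi:[-1,1]\to[0,1]$ such that:

- $V(x)=1+x$ on $[-1,-\frac12]$, $V>0$ on $(-1,\frac12)$, and $V=0$ on $[\frac12,1]$;
- $\chi=0$ on $[-1,-\frac12]$ and $\chi=1$ on $[0,1]$.

Put

$$
\Phi_t=a+aV+t\chi,\qquad t_0=\frac{\log\lambda}\lambda,\qquad t_1=t_0+a\delta_k .
$$

The first instance equals $\Phi_{t_0}$ at all levels. The second changes to $\Phi_{t_1}$ from level $k$ onward. Take $\varphi_2^l=0$. Both satisfy (A2) when $a$ is small and $\lambda_0$ is large.

For $t\in[t_0,t_1]$, we have $\log\lambda\le\lambda t\le1+\log\lambda$. The posterior $\eta=\eta_\lambda^{\Phi_t}$ has density proportional to $w=e^{-\lambda aV-\lambda t\chi}$, and

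$$
\int_{-1}^{-1/2}w=\frac{1-e^{-\lambda a/2}}{\lambda a},\qquad
\int_{-1/2}^0w\le e^{-c\lambda},\qquad
\frac1{2e\lambda}\le\int_0^1w\le\frac1\lambda .
$$

Thus both $\{\chi=0\}$ and $\{\chi=1\}$ have posterior probability bounded below, and $\operatorname{Var}_\eta(\chi)\ge c$.

Also, $\lambda aVe^{-\lambda aV}\le e^{-\lambda aV/2}$. The same three upper bounds, with $a/2$ in place of $a$, give $\int\lambda aVw\le C/\lambda$. Hence $\lambda a\,\eta(V)\le C$. Since $|\operatorname{Cov}_\eta(V,\chi)|\le\eta(V)$,

$$
\frac d{dt}\eta_\lambda^{\Phi_t}(\Phi_t)=\eta(\chi)-\lambda a\operatorname{Cov}_\eta(V,\chi)-\lambda t\operatorname{Var}_\eta(\chi)\le C-c\log\lambda .
$$

Increase $\lambda_0$ if necessary, and integrate over $[t_0,t_1]$. ∎

The potentials in Lemma A.5 are at least $a$. They are therefore Gaussian misfits $\frac12(\mathcal G^l-y)^2$ for the smooth scalar forward maps $\mathcal G^l=y+\sqrt{2\Phi^l}$. The lower bound of Theorem 4.1 thus also holds when the class is restricted to Gaussian likelihoods with smooth forward maps.
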